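\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\PD}{\mathit{PD}}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\LR}{\mathit{LR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
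\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Exact Tests for Covariance Constraints]{Exact Chi-Square Tests for
Polynomial Constraints in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Covariance matrix, graphical model, nested determinant, similar
test, singularity, Wishart distribution}

\begin{document}

\begin{abstract}
Gaussian graphical models with hidden variables constrain the covariance
matrix through polynomial equations, among them tetrads, nested determinants
and the pentad. Such constraints are usually tested by appeal to a chi-square
limit, which can fail at singularities of the model. We show that every linear
Gaussian structural equation model with at least one constraint admits a
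statistic that is \emph{exactly} chi-square distributed at every point of the
model, for every sample size $n$ not smaller than the number of observed
variables. The statistic is a measurable function of the sample covariance
matrix. It is stochastically larger whenever a constraint is violated, and it
is asymptotically equivalent to the likelihood ratio statistic at every regular
point. For a fixed acyclic graph, with hidden variables allowed, we also
determine what tests of exact size can achieve. Their power can tend to one
precisely when the distance from the alternative to the \emph{complex} zero set
of the constraints is of larger order than $n^{-1/2}$, and our statistic
detects all such alternatives. At any point of the model, singular or not,
their limiting power functions are characterized by the ideal of the tangent
cone. The construction proves existence and is not tuned for small samples.
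\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Let $G$ be a mixed graph with vertex set $V$. The linear structural equation
model of $G$ postulates that
\[
  X_i=\sum_{j\in\pa(i)}\lambda_{ji}X_j+\epsilon_i,\qquad i\in V,
\]
with centered Gaussian errors that may be correlated along the bidirected
edges. Suppose that $p$ of the variables are observed. Their covariance matrix
$\Sigma$ then satisfies polynomial equations that depend only on the graph.
Trek separation explains those equations that are subdeterminants \cite{STD}.
Drton, Robeva and Weihs \cite{DRW} showed that many others are nested
determinants, and that these define the model for a class of graphs that
includes the ancestral ones. Further determinantal representations are given
in \cite{OD}.

A principal reason to seek such equations is to test them. For a conditional
independence the matter is settled by the sample partial correlation, whose
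null distribution is free of unknown parameters. The resulting test is
\emph{similar}, meaning that its rejection probability equals the nominal level
at every point of the hypothesis. It is also unbiased and coincides with the
likelihood ratio test. Other constraints do not come with such a pivot.

\begin{example}
\label{ex:tetrad}
The graph with edges $1\to2$, $1\to3$, $2\to3$, $3\to4$ and
$3\leftrightarrow4$ imposes the tetrad constraint $|\Sigma_{12,34}|=0$. If
$\Sigma_{12,34}$ has rank one, the likelihood ratio statistic converges to
$\chi^2_1$. If $\Sigma_{12,34}=0$, it converges instead to the squared smaller
singular value of a $2\times2$ standard Gaussian matrix; compare
\cite{Drton}.
\end{example}

\begin{example}
\label{ex:verma}
Replacing $3\leftrightarrow4$ by $2\leftrightarrow4$ gives the Verma graph. Its
constraint is the nested determinant \cite{DRW}
\[
  \begin{vmatrix}
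   |\Sigma_{123,123}| & |\Sigma_{123,124}|\\
   \sigma_{13} & \sigma_{14}
  \end{vmatrix}=0 .
\]
This model is smooth, so the $\chi^2_1$ limit holds throughout. For a given
sample size it is still only an approximation.
\end{example}

Much is known about testing in such models. Likelihood ratio and Wald
statistics at singularities are studied in \cite{Drton,DX}, and moments of
sample minors in \cite{DMO}. Incomplete U-statistics give tests that remain
asymptotically valid at singular points \cite{SDL}, and approximate
co-sufficient sampling gives approximately valid tests in regular parametric
models \cite{BJ}. Universal inference \cite{WRB} is valid in finite samples but
conservative. None of these methods yields a similar test in general.

It is classical that nonconstant similar tests exist. Wijsman \cite{Wijsman}
obtained them by turning a polynomial relation among the natural parameters of
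an exponential family into a differential operator, and Linnik \cite{Linnik}
developed an ideal-theoretic description of similar tests. The existence of
such a test does not say whether it can have good power. Powerful similar tests
have been found for special hypotheses, such as the vanishing of a product of
two normal means \cite{GG,MC}. For multinomial data, McCormack
\cite{McCormack} relates the existence of unbiased tests to polynomials that
separate the hypothesis from the alternative.

In this paper we show that an exact null distribution, unbiasedness and the
asymptotic power of the likelihood ratio test can be had together, for any
linear Gaussian structural equation model that has a constraint. We are not
aware of an earlier result of this kind even for
Examples~\ref{ex:tetrad} and~\ref{ex:verma}. Section~\ref{sec:background} fixes
notation and recalls Wijsman's identity. Section~\ref{sec:exact} contains the
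main result, Theorem~\ref{thm:main}. It gives a statistic that is exactly
chi-square on the whole model and differs from the likelihood ratio statistic
by $o_P(1)$ at regular points. The next two sections concern acyclic graphs.
In Section~\ref{sec:complex} we prove that this statistic detects every
sequence of alternatives that any similar test can detect. The criterion
involves complex solutions of the constraints. In Section~\ref{sec:singular}
we find all limiting power functions of similar tests at a possibly singular
point. Section~\ref{sec:examples} applies the results to the constraints
studied in \cite{DRW}, and Section~\ref{sec:discussion} lists limitations and
open problems. The graph is held fixed in all asymptotic statements.

\section{Background}
\label{sec:background}

\subsection{Models and their constraints}

Let $\Sym$ be the space of real symmetric $p\times p$ matrices, with inner
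product $\tr(ab)$ and dimension $N=p(p+1)/2$. We write $\|\cdot\|$ for
Euclidean norms, including the Frobenius norm of a complex matrix. The positive
definite cone is $\PD$, and a \emph{model} is a nonempty set
$\M\subseteq\PD$.

For a mixed graph $G$ with a set $O\subseteq V$ of $p$ observed vertices, the
model $\M_O(G)$ is the image of
\[
  \Phi(\Lambda,\Omega)=\big[(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}\big]_{O,O}.
\]
Here $\Lambda$ is supported on the directed edges, $I-\Lambda$ is invertible,
and $\Omega$ is positive definite with off-diagonal support on the bidirected
edges.

It is convenient to express constraints through $K=\Sigma^{-1}$. Let $\I$ be
the ideal of real polynomials $q(K)$ with $q(\Sigma^{-1})=0$ for all
$\Sigma\in\M$. Let $\V$ be its zero set among the \emph{complex} symmetric
matrices, and put
\[
  \Mb=\{\Sigma\in\PD:\Sigma^{-1}\in\V\}.
\]
By Cramer's rule, $\Mb$ consists of the positive definite matrices that satisfy
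all polynomial equations valid on $\M$. \emph{We assume throughout that $\V$ is
irreducible of codimension $k\ge1$.} Because $\Phi$ is rational, this holds for
every model $\M_O(G)$ that has a nonzero constraint.

A point $\Sigma_0\in\M$ is \emph{regular} if $\Sigma_0^{-1}$ is a nonsingular
point of $\V$ and $\M$ agrees with $\Mb$ near $\Sigma_0$. In $\M_O(G)$, generic
parameter values give regular points.

\begin{definition}
The \emph{complex distance} from $\Sigma\in\PD$ to the model is
\[
  d_\C(\Sigma)=\inf_{K\in\V}\big\|\Sigma^{1/2}K\Sigma^{1/2}-I\big\|.
\]
The \emph{real distance} $d_\R(\Sigma)$ is the same infimum taken over the
inverses of the matrices in $\M$.
\end{definition}

\subsection{Tests and local coordinates}

We observe $n\ge p$ independent vectors with law $\mathcal N(0,\Sigma)$. Their
sample covariance matrix $S$ is sufficient and has the Wishart density
\begin{equation}
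\label{eq:wishart}
  p_K(s)=c_n\det(K)^{n/2}\det(s)^{(n-p-1)/2}e^{-n\tr(Ks)/2},\qquad s\in\PD.
\end{equation}
An unknown mean only replaces $n$ by $n-1$. A \emph{test} is a Borel function
$\varphi:\PD\to[0,1]$. It is \emph{similar} of level $\alpha\in(0,1)$ if
$\E_\Sigma\varphi(S)=\alpha$ for all $\Sigma\in\M$.

Set $\eps=\sqrt{2/n}$. The \emph{local coordinates} $(h,y)$ with center
$A\in\PD$ are given by
\begin{equation}
\label{eq:local}
  K=A^{-1/2}(I+\eps h)A^{-1/2},\qquad s=A^{1/2}(I-\eps y)A^{1/2}.
\end{equation}
For fixed $h$, the law of the coordinate $y$ of $S$ does not depend on $A$. It
converges to the law of $h+Z$, where $Z$ always denotes a standard Gaussian
vector. If $\eps\|y\|\le1/2$, then conjugation by $A^{1/2}s^{-1/2}$ shows that
\begin{equation}
\label{eq:triangle}
  d_\C(A)\le 2d_\C(s)+2\eps\|y\|.
\end{equation}

The likelihood ratio statistic is
\[
  \LR_n=n\inf_{\Sigma\in\M}\big\{\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p\big\}.
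\]
Take a regular point $\Sigma_0$ as center, and let $\Pi$ be the orthogonal
projection onto the $k$-dimensional normal space of the model at $h=0$. The
usual proof of Wilks' theorem gives, under $\Sigma_0$,
\begin{equation}
\label{eq:wilks}
  \LR_n=\|\Pi y\|^2+o_P(1);
\end{equation}
see \cite[Chap.~16]{vdV} or \cite{Drton}.

\subsection{Constraints as differential operators}

Consider the symmetric matrix of differential operators
\[
  D=\Big(1-\frac{p+1}{n}\Big)s^{-1}+\eps^2\nabla_s .
\]
It is the conjugate of $\eps^2\nabla_s$ by the function
$\det(s)^{(n-p-1)/2}$. Its entries therefore commute, and $q(D)$ is defined
for each polynomial $q(K)$. Integration by parts in \eqref{eq:wishart} gives
the identity behind Wijsman's method \cite{Wijsman}:
\begin{equation}
\label{eq:wijsman}
  \E_\Sigma\big[(q(D)\psi)(S)\big]=q(\Sigma^{-1})\,\E_\Sigma\psi(S),
  \qquad\psi\in C_c^\infty(\PD).
\end{equation}

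Let $q^A(h)$ be the polynomial $q$ written in the coordinates
\eqref{eq:local}. The chain rule yields
\begin{equation}
\label{eq:localD}
  q(D)=q^A\big(b_n(y)-\nabla_y\big),\qquad
  b_n(y)=\frac1\eps\Big[\Big(1-\frac{p+1}{n}\Big)(I-\eps y)^{-1}-I\Big].
\end{equation}
The function $b_n$ is the same for all centers. On bounded sets it satisfies
$b_n(y)=y+O(\eps)$, together with its derivatives of any fixed order. Hence, in
the limit, $h$ is replaced by the vector of commuting operators
\[
  \delta=y-\nabla_y .
\]
We use the symbol $\delta$ for this operator on any Euclidean space. The norm
of a polynomial in $h$ is the norm of its coefficient vector with respect to
fixed orthonormal coordinates.

\section{An exact chi-square statistic}
\label{sec:exact}

\begin{theorem}
\label{thm:main}
Let $\M$ be a model whose variety $\V$ is irreducible of codimension $k\ge1$.
There are Borel functions $T_n:\PD\to[0,\infty)$, $n\ge p$, with the following
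properties.
\begin{enumerate}
\item[(i)] For every $n\ge p$ and every $\Sigma\in\Mb$, the statistic $T_n(S)$
has the $\chi^2_k$ distribution.
\item[(ii)] For every $n\ge p$, every $\Sigma\in\PD\setminus\Mb$ and every
$t>0$,
\[
  \PP_\Sigma(T_n(S)>t)>\PP(\chi^2_k>t).
\]
\item[(iii)] Under every regular $\Sigma_0\in\M$, and hence under contiguous
alternatives, $T_n(S)-\LR_n\to0$ in probability.
\item[(iv)] Under every sequence $\Sigma_n\in\PD$ with
$\sqrt n\,d_\C(\Sigma_n)\to\infty$, we have $T_n(S)\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The sequence in (iv) may approach a singular point or the boundary of $\PD$.

We first construct a randomized $p$-value, by specifying its conditional
density given $S$. This density is built from terms to which
\eqref{eq:wijsman} applies, so exactness and unbiasedness hold automatically.
Approximations enter only in checking that the density is nonnegative and in
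computing the power.

\begin{definition}
A \emph{basic perturbation} is a function on $[0,1]\times\PD$ of the form
\[
  e(u,s)=v(u)\sum_{a,b}\big((q_aq_b)(D)\psi_{ab}\big)(s).
\]
Here the $q_a$ are finitely many elements of $\I$, the matrix $(\psi_{ab})$ is
smooth, compactly supported and positive semidefinite, and $v$ is bounded with
$\int_0^uv\ge0$ for all $u$ and $\int_0^1v=0$. A \emph{perturbation} is a
locally finite sum $\sum_je_j$ of basic perturbations with
$\sup_s\sum_j\int_0^1|e_j(u,s)|\,du<\infty$.
\end{definition}

Suppose that $e$ is a perturbation with $1+e\ge0$, and that $U$ has conditional
density $1+e(\cdot,S)$. By \eqref{eq:wijsman} and dominated convergence,
$\PP_\Sigma(U\le u)-u$ is the sum of the terms
\begin{equation}
\label{eq:sign}
  \Big(\int_0^uv\Big)\sum_{a,b}q_a(\Sigma^{-1})\,q_b(\Sigma^{-1})\,
  \E_\Sigma\psi_{ab}(S)\;\ge\;0 .
\end{equation}
In particular, $U$ is uniform if $\Sigma\in\Mb$.

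Two lemmas supply the perturbations we need. The first is used near the
nonsingular part of the model. It solves a second-order version of Stein's
equation \cite{Stein}, and its point is that the solution is nonnegative.

\begin{lemma}
\label{lem:stein}
Let $B:\R^k\to[0,1]$ be smooth and a nondecreasing function of $\|z\|$. There
is a smooth $\psi\ge0$ such that $\psi$ and all $\delta_a\psi$ are bounded and
\[
  \sum_{a=1}^k\delta_a^2\psi=B-\E B(Z).
\]
\end{lemma}

\begin{proof}
We identify radial functions with functions of $r=\|z\|$. Let
$\gamma(r)=e^{-r^2/2}$, and put
\[
  H(r)=\int_r^\infty\big(B(t)-\E B(Z)\big)\gamma(t)t^{k-1}dt,\qquad
  g(r)=\int_r^\infty t^{1-k}H(t)\,dt.
\]
The first integrand has total integral zero and changes sign at most once,
from negative to positive. Hence $H\ge0$ and $g\ge0$. Moreover $H(r)=O(r^k)$ at
zero and $H(r)=O(r^{k-2}\gamma(r))$ at infinity. It follows that $g$ is $C^1$
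on $\R^k$ and that $g$ and $\nabla g$ are $O(\gamma)$. The equation
$\Delta g=(B-\E B(Z))\gamma$ holds away from the origin, and so holds weakly on
$\R^k$. By elliptic regularity $g$ is smooth. Since
$\delta_a\psi=-\gamma^{-1}\partial_a(\gamma\psi)$, we may take $\psi=g/\gamma$.
\end{proof}

The second lemma is used away from $\V$. It provides a constraint $q$ for which
$q(D)$ is locally close to the identity operator.

\begin{lemma}
\label{lem:chow}
There are constants $d$ and $C$, depending only on $\V$, with the following
property. If $A\in\PD$ and $r=d_\C(A)/\eps\ge1$, then some $q\in\I$ of degree
at most $d$ satisfies $\|q^A-1\|\le C/r$.
\end{lemma}

\begin{proof}
Use the affine coordinates $x=h/r\in\C^N$, in which $\V$ has no point of norm
less than one. Its dimension $m=N-k$ and its degree $g$ do not depend on the
coordinates. Let $F(u_0,\dots,u_m)$ be its Chow form, where
$u_i=(c_i,a_i)\in\C\times\C^N$. We use the following classical facts
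\cite[Chap.~X]{HP}. The form $F$ is nonzero and homogeneous of degree $g$ in
each $u_i$. It vanishes when the functions $c_i+a_i\cdot x$ have a common zero
on $\V$. For generic fixed $u_j$, $j\ne i$, it is a constant multiple of
$\prod_{t=1}^g(c_i+a_i\cdot x_t)$ with points $x_t\in\V$.

Since $\|x_t\|\ge1$,
\[
  \max_{|c|,\|a\|\le1}\prod_t|c+a\cdot x_t|\le2^g\prod_t\|x_t\|
  \le C_1\max_{\|a\|\le1}\prod_t|a\cdot x_t|.
\]
The constant $C_1$ depends only on $g$ and $N$, by compactness of a product of
unit spheres. Thus setting $c_i=0$ reduces the maximum of $|F|$ over $u_i$ by a
factor of at most $C_1$. By continuity this holds for all values of the other
$u_j$. Applying it for $i=0,\dots,m$ in turn, we find $a_0,\dots,a_m$ in the
unit ball such that $|F((0,a_i)_i)|$ is at least $C_1^{-m-1}$ times the maximum
of $|F|$ over all arguments with $|c_i|,\|a_i\|\le1$. The polynomial
\[
  x\mapsto F\big((-a_i\cdot x,a_i)_i\big)\big/F\big((0,a_i)_i\big)
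\]
vanishes on $\V$, equals one at the origin, has degree at most $d=g(m+1)$, and
is bounded by $C_1^{m+1}$ on the complex unit ball. Its coefficients are
therefore bounded. As a polynomial in $h$, its nonconstant coefficients are
$O(1/r)$. Taking real parts of the coefficients gives the required element of
$\I$.
\end{proof}

Write $\pi(z)=\PP(\chi^2_k>\|z\|^2)$ for the chi-square $p$-value of a vector
$z$. The next two propositions are proved in Appendix~\ref{app:exact}. The
first glues the local constructions together, and the second removes the
randomization.

\begin{proposition}
\label{prop:random}
There are perturbations $e_n$, $n\ge p$, with $1+e_n\ge1/(2n)$ such that
variables $U_n$ with conditional density $1+e_n(\cdot,S)$ satisfy:
\begin{enumerate}
\item[(a)] $\PP_\Sigma(U_n\le u)>u$ for all $\Sigma\notin\Mb$ and $0<u<1$;
\item[(b)] $U_n-\pi(\Pi y)\to0$ in probability under every regular $\Sigma_0$;
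\item[(c)] $U_n\to0$ in probability under $\Sigma_n$ if
$\sqrt n\,d_\C(\Sigma_n)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop:pure}
Fix $n\ge p$ and a perturbation $e$ with $\inf(1+e)>0$. Let $U$ have
conditional density $1+e(\cdot,S)$ and conditional mean $m_0(S)$. There is a
Borel function $U^*=U^*(S)$ with values in $[0,1]$ that is uniform under every
$\Sigma\in\Mb$ and satisfies, for all $\Sigma\in\PD$ and all $u$,
\[
  \PP_\Sigma(U^*\le u)\ge\PP_\Sigma(U\le u),\qquad
  \E_\Sigma(U^*-m_0)^2\le\E_\Sigma(U-m_0)^2+1/n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:pure} to $e_n$ to obtain $U_n^*$. The Wishart laws
are mutually absolutely continuous, so $U_n^*$ has no atoms under any $\Sigma$.
Let $T_n$ be the upper $U_n^*$-quantile of $\chi^2_k$, with $T_n=0$ on the null
set where $U_n^*=0$. Then (i) holds, and (ii) follows from (a).

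In the settings of (b) and (c), the bounded variable $U_n$ differs from a
function of $S$ by $o_P(1)$. Hence $\E(U_n-m_0)^2\to0$, and therefore
$U_n^*-U_n\to0$ in probability. This gives (iv). It also gives (iii), by
\eqref{eq:wilks}, because $\pi(\Pi y)$ is asymptotically uniform and the
quantile function is continuous on $(0,1)$.
\end{proof}

\section{Complex zeros and the power of similar tests}
\label{sec:complex}

Theorem~\ref{thm:main}(iv) involves $d_\C$, which may be much smaller than
$d_\R$. We now show that for acyclic graphs the condition cannot be weakened.

Let $\mathcal T$ be the convex set of complex symmetric matrices with positive
definite real part. Its elements are invertible, and inversion maps
$\mathcal T$ onto itself. Formula \eqref{eq:wishart} extends holomorphically to
$K\in\mathcal T$, with $\int p_K=1$. So does the power function
$\beta(K)=\int\varphi\,p_K$ of any test. If $K$ has the complex coordinate $h$
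at the center $\Sigma$, then for large $n$ the ratio $L=p_K/p_{\Sigma^{-1}}$
satisfies
\begin{equation}
\label{eq:second}
  \E_\Sigma|L(S)|^2
  =\frac{|\det(I+\eps h)|^{n}}{\det(I+2\eps\re h)^{n/2}}
  =\exp\big(\|h\|^2+O(\eps)\big),
\end{equation}
uniformly for bounded $h$.

\begin{lemma}
\label{lem:continuation}
Let $\M=\M_O(G)$ with $G$ acyclic. The power function of a similar test of
level $\alpha$ equals $\alpha$ on all of $\V\cap\mathcal T$.
\end{lemma}

\begin{proof}
As $G$ is acyclic, $\Phi$ is a polynomial map. Allow complex parameters, and
let $\mathcal U$ be the open set on which $\Phi\in\mathcal T$. We claim that
$\mathcal U$ is connected.

Fix all parameters except the variances $\omega_{ii}$, $i\in O$. The map $\Phi$
is affine in these, so the corresponding fiber of $\mathcal U$ is convex. The
fiber is also nonempty. To see this, order $O$ topologically. The leading block
of $\Phi$ that ends at $i$ involves no later $\omega_{jj}$, and it involves
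$\omega_{ii}$ only as a summand of its last diagonal entry. We may thus choose
the $\omega_{ii}$ one after the other so large that the real part of each
leading block is positive definite. The projection that forgets these variances
is therefore an open map of $\mathcal U$ onto a vector space, with connected
fibers. This proves the claim.

The holomorphic function $\beta(\Phi(\Lambda,\Omega)^{-1})-\alpha$ on
$\mathcal U$ vanishes on a nonempty open set of real parameters, and so
vanishes identically. The image of $\Phi$ is constructible, and hence dense in
its Zariski closure for the Euclidean topology. Consequently, the inverses of
the matrices in $\Phi(\mathcal U)$ are dense in $\V\cap\mathcal T$. The lemma
follows by continuity.
\end{proof}

\begin{theorem}
\label{thm:complex}
Let $\M=\M_O(G)$ with $G$ acyclic and $k\ge1$. Fix $\alpha\in(0,1)$ and a
sequence $\Sigma_n\in\PD$. Similar tests $\varphi_n$ of level $\alpha$ with
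$\E_{\Sigma_n}\varphi_n\to1$ exist if and only if
$\sqrt n\,d_\C(\Sigma_n)\to\infty$. If $\sqrt{n/2}\,d_\C(\Sigma_n)\to r<\infty$,
then all similar tests of level $\alpha$ satisfy
\[
  \liminf_n\big(1-\E_{\Sigma_n}\varphi_n\big)\ge(1-\alpha)^2e^{-r^2},\qquad
  \limsup_n\big|\E_{\Sigma_n}\varphi_n-\alpha\big|\le\tfrac12\big(e^{r^2}-1\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Necessity follows from the first bound
by passing to a subsequence. For the bounds, choose $K_n\in\V$ whose coordinate
$h_n$ at the center $\Sigma_n$ satisfies $\|h_n\|\to r$. Then
$K_n\in\mathcal T$ for large $n$. With $L$ as above and expectations under
$\Sigma_n$, Lemma~\ref{lem:continuation} gives
\[
  1-\alpha=\E\big[(1-\varphi_n)L\big],\qquad
  \alpha-\E\varphi_n=\E\big[(\varphi_n-\tfrac12)(L-1)\big].
\]
Now apply the Cauchy--Schwarz inequality and \eqref{eq:second}.
\end{proof}

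With real $K_n$, the same computation shows that no tests of size at most
$\alpha$ have power tending to one unless $\sqrt n\,d_\R(\Sigma_n)\to\infty$.
The cost of similarity is thus the gap between the two distances. In
particular, similar tests cannot detect a violation of inequalities alone. The
next example, which is not given by a graph, shows that a gap can occur even
when $\M=\Mb$.

\begin{example}
Let $p=3$ and $\M=\{\Sigma:K_{13}^2=K_{12}^3\}$. The proof of
Lemma~\ref{lem:continuation} applies to the parametrization $K_{12}=t^2$,
$K_{13}=t^3$, since the diagonal of $K$ is free. Let $\Sigma_\tau^{-1}$ be the
identity matrix except for $K_{12}=K_{21}=-\tau$. As $\tau\downarrow0$, the
real distance has order $\tau$, whereas $d_\C(\Sigma_\tau)=O(\tau^{3/2})$. The
power of all similar tests therefore tends to $\alpha$ when
$\tau=o(n^{-1/3})$.
\end{example}

\section{Singular points and tangent cones}
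\label{sec:singular}

Fix any $\Sigma_0\in\M$ as center, and let $\Sigma_n(h)$ be the covariance
matrix with local coordinate $h$. If the power of a sequence of tests at
$\Sigma_n(h)$ converges for every $h\in\Sym$, then the limit has the form
\begin{equation}
\label{eq:limitpower}
  \beta(h)=\E\varphi(h+Z)
\end{equation}
for a measurable $\varphi:\Sym\to[0,1]$; see \cite[Theorem~15.1]{vdV}. We
determine which of these functions arise from similar tests.

Let $\J$ be the linear span of the lowest-degree homogeneous parts of the
polynomials $h\mapsto q(\Sigma_0^{-1/2}(I+h)\Sigma_0^{-1/2})$ with $q\in\I$.
This is the ideal of the algebraic tangent cone. It need not be radical.

\begin{theorem}
\label{thm:cone}
Let $\M=\M_O(G)$ with $G$ acyclic and $k\ge1$, let $\Sigma_0\in\M$ and
$\alpha\in(0,1)$, and let $\beta$ be as in \eqref{eq:limitpower}. The following
are equivalent.
\begin{enumerate}
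\item[(i)] There are similar tests $\varphi_n$ of level $\alpha$ with
$\E_{\Sigma_n(h)}\varphi_n\to\beta(h)$ for all $h$.
\item[(ii)] Every homogeneous part of the Taylor series of $\beta-\alpha$ at
zero lies in $\J$.
\end{enumerate}
\end{theorem}

The proof rests on an approximation that respects the bounds on a test. Let
$\mathcal E$ be the span of the functions $Q(\delta)\psi$ with $Q\in\J$ and
$\psi\in C_c^\infty(\Sym)$.

\begin{lemma}
\label{lem:density}
If condition {\rm(ii)} holds, then $\varphi-\alpha$ is the weak-$*$ limit in
$L^\infty(\Sym)$ of a sequence of functions $g\in\mathcal E$ with
$-\alpha<g<1-\alpha$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:density}.

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Let $\beta_n(h)$ be the power function of a test $\varphi_n$ in local
coordinates. By \eqref{eq:second}, these holomorphic functions are eventually
uniformly bounded on each complex ball. By Montel's theorem, convergence for
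real $h$ implies locally uniform convergence for complex $h$, and hence
convergence of Taylor coefficients.

Assume (i). By Lemma~\ref{lem:continuation}, $\beta_n-\alpha$ vanishes on $\V$
near $h=0$. The holomorphic germs that vanish on an algebraic variety are
generated by the polynomials that vanish on it \cite[no.~6]{Serre}. Hence the
Taylor polynomial of degree $t$ of $\beta_n-\alpha$ has the form $P_n(\eps h)$,
where $P_n$ lies in the space $W$ of degree-$t$ truncations of the polynomials
$q(\Sigma_0^{-1/2}(I+h)\Sigma_0^{-1/2})$, $q\in\I$. Choose a basis of $W$ whose
lowest-degree parts are linearly independent. After substituting $\eps h$ and
dividing by suitable powers of $\eps$, this basis converges to those
lowest-degree parts. The limit of $P_n(\eps h)$ thus lies in their span, which
is contained in the graded space $\J$. As $t$ is arbitrary, (ii) follows.

Assume (ii), and let $g=\sum_aQ_a(\delta)\psi_a$ be one of the functions from
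Lemma~\ref{lem:density}. We may take $Q_a$ to be the lowest-degree part, of
degree $t_a$, obtained from some $q_a\in\I$. By \eqref{eq:localD}, the
functions
\[
  \alpha+\sum_a\eps^{-t_a}q_a(D)\big[\psi_a(y)\big]
\]
converge uniformly in $y$ to $\alpha+g$. Since $g$ has compact support, they
take values in $[0,1]$ for large $n$. They are then similar tests, by
\eqref{eq:wijsman}, and their power converges locally uniformly to
$\alpha+\E g(h+Z)$. As $g$ runs through the sequence in the lemma, this limit
tends to $\beta(h)$ for each $h$. A diagonal argument gives (i).
\end{proof}

\begin{example}
Take the graph of Example~\ref{ex:tetrad} and the singular point $\Sigma_0=I$.
By Jacobi's identity for complementary minors, $\I$ is generated by
$|K_{12,34}|$. So $\J$ is generated by $|h_{12,34}|$, and it is the vanishing
ideal of the real cone $\{h:|h_{12,34}|=0\}$. Condition (ii) says that
$\beta=\alpha$ on this cone. Thus every similar test of the limiting Gaussian
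problem is matched in power by tests that are similar on the whole model at
each sample size.
\end{example}

\section{Trek separation, nested determinants, and the pentad}
\label{sec:examples}

\subsection{Rank constraints}

Let $A,B\subseteq\{1,\dots,p\}$ and $|A\cap B|\le r<\min(|A|,|B|)$. A trek
separation leads to the hypothesis
$\M=\{\Sigma:\rank\Sigma_{A,B}\le r\}$. Passing to the Schur complement of the
block $A\cap B$ shows that $\V$ is irreducible with $k=(|A|-r)(|B|-r)$. Let
$\varrho(\Sigma)$ be the $(r+1)$st largest canonical correlation between $X_A$
and $X_B$.

\begin{corollary}
For this hypothesis, the exact level $\alpha$ test based on $T_n$ has power
tending to one at $\Sigma_n$ whenever $\sqrt n\,\varrho(\Sigma_n)\to\infty$.
For all other sequences, no tests of size at most $\alpha$ have power tending
to one.
\end{corollary}

\begin{proof}
Let $K\in\V$ and $t=\|\Sigma^{1/2}K\Sigma^{1/2}-I\|\le1/2$. Then
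$\|\Sigma^{-1/2}K^{-1}\Sigma^{-1/2}-I\|\le2t$. Hence
$\Sigma_{A,A}^{-1/2}\Sigma_{A,B}\Sigma_{B,B}^{-1/2}$ is within $2t$ of
$\Sigma_{A,A}^{-1/2}(K^{-1})_{A,B}\Sigma_{B,B}^{-1/2}$, which has rank at most
$r$. It follows that $\varrho\le2d_\C$, and Theorem~\ref{thm:main}(iv) gives
the first claim. Conversely, the pairs of canonical variables are mutually
independent and can be completed to a basis by variables independent of them.
Setting all but the first $r$ canonical correlations to zero shows that
$d_\R=O(\varrho)$ as $\varrho\to0$. The second claim now follows from the
remark after Theorem~\ref{thm:complex}.
\end{proof}

\subsection{Globally identifiable graphs}

Let $G$ be acyclic with $O=V$. It is \emph{globally identifiable} if $\Phi$ is
injective. This class is characterized in \cite{DFS}. It contains the Verma
graph and all graphs whose models are described by parentally nested
determinants in \cite[Section~3]{DRW}.

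\begin{corollary}
Let $G$ be globally identifiable with $k\ge1$. The exact level $\alpha$ test
based on $T_n$ has power greater than $\alpha$ at every $\Sigma$ outside the
model, and $T_n-\LR_n\to0$ in probability at every point of the model. For
$\Sigma_n$ in a compact subset of $\PD$, its power tends to one whenever that
of some tests of size at most $\alpha$ does.
\end{corollary}

\begin{proof}
Number the vertices topologically, and let
$N_i=\{1,\dots,i-1\}\setminus\sib(i)$, where $\sib(i)$ is the set of bidirected
neighbors of $i$. On the model,
\begin{equation}
\label{eq:linear}
  F_i\,\Lambda_{\pa(i),i}=\big[(I-\Lambda)^T\Sigma\big]_{N_i,i},\qquad
  F_i=\big[(I-\Lambda)^T\Sigma\big]_{N_i,\pa(i)},
\end{equation}
and $F_i$ has full column rank by \cite[Lemma~2]{DFS}. Solving
\eqref{eq:linear} recursively by least squares expresses $\Lambda$ as a
rational function of $\Sigma$. The new denominator $\det(F_i^TF_i)$ at step $i$
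depends only on the leading $(i-1)\times(i-1)$ block of $\Sigma$. After
denominators are cleared, the equations \eqref{eq:linear} become constraints of
the model.

Let $\Sigma\in\Mb$. By induction on $i$, the denominators do not vanish at
$\Sigma$, equation \eqref{eq:linear} holds, and the leading $i\times i$ block
lies in the model of the subgraph on $\{1,\dots,i\}$. Hence $\Mb=\M$, and
$\Phi$ has a rational inverse that is defined at each point of $\M$. All points
of $\M$ are therefore regular, which gives the first two claims. Near a regular
point, take a vector $q$ of $k$ local equations with independent differentials.
Then $d_\R(\Sigma)\le C\|q(\Sigma^{-1})\|\le C'd_\C(\Sigma)$ for some constants
$C,C'$. By compactness, this gives the last claim.
\end{proof}

\begin{example}[The pentad]
Factor analysis with five observed variables and two factors is a model
$\M_O(G)$ with $G$ acyclic and $k=1$. Its constraint is the pentad, which is
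written as a nested determinant in \cite{DRW}. Theorem~\ref{thm:main} gives a
statistic that is exactly $\chi^2_1$ for all $n\ge5$, whether the true number
of factors is two, one or zero. For generic loadings it is asymptotically
equivalent to the likelihood ratio statistic.
\end{example}

\section{Discussion}
\label{sec:discussion}

\subsubsection*{Contributions}

The equations of a Gaussian graphical model suffice for exact inference.
Theorem~\ref{thm:main} turns them into a pivot that loses no first-order power
at regular points. For acyclic graphs, Theorems~\ref{thm:complex}
and~\ref{thm:cone} show that the same equations also set the limits of similar
testing, through their complex zeros and their tangent cone ideals.

\subsubsection*{Small samples}

We have not estimated the constants in the construction. They depend on the
dimension and on the degrees of the constraints, and $T_n$ may have little
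power unless $n$ is large. Proposition~\ref{prop:pure} produces a rapidly
oscillating function of $S$, so the randomized $p$-value is the more natural
starting point for computation. Some irregularity is to be expected in view of
Linnik's results on the Behrens--Fisher problem \cite{Linnik}.

\begin{problem}
Use the recursive structure of nested determinants to obtain similar tests with
explicit power guarantees and running time polynomial in the size of the graph.
\end{problem}

\subsubsection*{Feedback cycles}

Theorem~\ref{thm:main} allows directed cycles. In Theorems~\ref{thm:complex}
and~\ref{thm:cone}, acyclicity is used only through
Lemma~\ref{lem:continuation}.

\begin{problem}
Decide whether Lemma~\ref{lem:continuation} holds for all mixed graphs.
\end{problem}

\appendix

\section{Proofs for Section~\ref{sec:exact}: the exact statistic}
\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:random}}

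On any Euclidean space, let $\theta$ denote a smooth radial function with
values in $[0,1]$ that equals one on the ball of radius $2$ and vanishes
outside the ball of radius $3$. Fix an integer $m\ge2$. We will choose a radius
$R\ge m+1$ depending on $m$, then take $n$ large, and finally let $m$ grow
slowly with $n$.

\subsubsection*{Step 1: A smoothed $p$-value}

Put $\rho=1-1/m$. For $z\in\R^k$, let $f_m(\cdot\mid z)$ be the density of a
point drawn uniformly from that interval $((i-1)/m,i/m]$ which contains
$\pi(\rho z+\sqrt{1-\rho^2}Z)$. Then
\[
  f_m(u\mid z)=1+\sum_{i=1}^{m-1}v_i(u)\Big(B_i(z)-\frac im\Big),\qquad
  B_i(z)=\PP\Big(\pi\big(\rho z+\sqrt{1-\rho^2}Z\big)\le\frac im\Big).
\]
Here $v_i$ equals $m$ on the $i$th interval, $-m$ on the next one, and zero
elsewhere. Each $B_i$ is a smooth nondecreasing function of $\|z\|$ with
Gaussian mean $i/m$. Let $\psi_i$ be the function that Lemma~\ref{lem:stein}
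assigns to $B_i$.

\subsubsection*{Step 2: Near the nonsingular part}

Write the set of $\Sigma\in\Mb$ for which $\Sigma^{-1}$ is a nonsingular point
of $\V$ as an increasing union of compact sets $C_m$. Cover $C_m$ by finitely
many open sets $O_l\subseteq\PD$ on which $\Mb$ is defined by an equation
$q_l(\Sigma^{-1})=0$, where $q_l\in\I^k$ has a differential of full rank.
Choose nonnegative $\zeta_l\in C_c^\infty(O_l)$ whose sum is at most one and
equals one near $C_m$.

For $s\in O_l$, let $J_l(s)$ be the derivative at zero of
$h\mapsto q_l(s^{-1/2}(I+h)s^{-1/2})$. Define
\[
  W_l=(J_lJ_l^T)^{-1},\quad z_l(s)=\eps^{-1}W_l(s)^{1/2}q_l(s^{-1}),\quad
  w_l=\zeta_l\,\theta(z_l/R),\quad w=\sum_lw_l .
\]
Thus $\|z_l\|^2$ is a Wald statistic, and $0\le w\le1$. Our first perturbation
is
\[
  e^{\rm near}(u,s)=\eps^{-2}\sum_{l,i}v_i(u)\sum_{a,b}
  (q_{la}q_{lb})(D)\big[(W_l)_{ab}\,w_l\,\psi_i(z_l)\big](s).
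\]

Consider a center $A$ with $\|z_l(A)\|\le3R$ that lies in a fixed compact
neighborhood of $\supp\zeta_l$ in $O_l$. Put $E=W_l(A)^{1/2}J_l(A)$, so that
$EE^T=I$. Taylor expansion gives
\begin{equation}
\label{eq:expand}
\begin{aligned}
  \eps^{-1}W_l(A)^{1/2}q_l^A(h)&=z_l(A)+Eh+O(\eps),&
  W_l(s)&=W_l(A)+O(\eps),\\
  z_l(s)&=z_l(A)+Ey+O(\eps),&
  \zeta_l(s)&=\zeta_l(A)+O(\eps).
\end{aligned}
\end{equation}
The first expansion holds coefficientwise. The others hold on bounded sets of
$y$, together with derivatives of any fixed order. The constants depend on $m$
and $R$ but not on $A$.

To evaluate $e^{\rm near}$ at a point of $\supp w_l$, take that point as center
$A$. On functions of $z=z_l(A)+Ey$, the operator $z_l(A)+E(y-\nabla_y)$ acts as
$z-\nabla_z$. By \eqref{eq:localD} and \eqref{eq:expand}, the coefficient of
$v_i(u)$ in the $l$th summand is therefore
\[
  \zeta_l(A)\sum_a\delta_a^2\big[\theta_R\psi_i\big]\big(z_l(A)\big)+O(\eps),
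  \qquad\theta_R=\theta(\cdot/R).
\]
Now
\[
  \delta_a^2[\theta_R\psi_i]=\theta_R\,\delta_a^2\psi_i
  -2(\partial_a\theta_R)\,\delta_a\psi_i+(\partial_a^2\theta_R)\,\psi_i .
\]
By Lemma~\ref{lem:stein}, the last two terms are $O(1/R)$ with a constant that
depends only on $m$ and $k$. Taking first $R$ and then $n$ large, we obtain
\begin{equation}
\label{eq:near}
  \Big|e^{\rm near}-\sum_lw_l\big(f_m(u\mid z_l)-1\big)\Big|\le\frac1m
  \qquad\text{for all }u,s.
\end{equation}
With the same order of choices, \eqref{eq:expand} yields three further
properties.
\begin{enumerate}
\item[(P1)] In the coordinates centered at any $s$, the derivatives of $w$ at
$s$ of orders $1,\dots,2d$ are at most $1/m$ in absolute value. Here $d$ is the
constant of Lemma~\ref{lem:chow}.
\item[(P2)] If $\Sigma_0\in C_m$ and $s$ has coordinate $\|y\|\le m$ at the
center $\Sigma_0$, then $w(s)=1$, and
$\big|\|z_l(s)\|-\|\Pi y\|\big|\le1/m$ whenever $w_l(s)>0$.
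\item[(P3)] If $w_l(s)>0$, then $d_\C(s)\le\eps(\|z_l(s)\|+1)$.
\end{enumerate}
For (P1), the derivatives are $O(1/R)+O(\eps)$. For (P2), use $A=\Sigma_0$,
where $z_l(A)=0$ and $E^TE=\Pi$. For (P3), use $A=s$. By the implicit function
theorem, $q_l^A$ has a real zero $h=-E^Tz_l(s)+O(\eps)$. The corresponding
covariance matrix lies in $O_l$ and hence in $\Mb$.

\subsubsection*{Step 3: Away from the variety}

In this step, constants do not depend on $m$, $R$ or $n$. Let $\{A_j\}$ be a
maximal $\eps$-separated subset of $\PD$ for the invariant metric
$\|\log(A^{-1/2}A'A^{-1/2})\|$. Let $(h_j,y_j)$ be the coordinates with center
$A_j$. For large $n$, the sets $\{\|y_j\|\le2\}$ cover $\PD$, and
\[
  \vartheta_j=\theta(y_j)\Big/\sum_i\theta(y_i)
\]
is a partition of unity by compactly supported functions. Call $i$ and $j$
neighbors if the supports of $\vartheta_i$ and $\vartheta_j$ meet. Neighboring
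centers are within distance $7\eps$. Hence the number of neighbors is bounded,
by a packing argument, and the coordinate changes between neighbors are affine
maps with bounded coefficients. It follows that the derivatives of
$\vartheta_j$ in $y_j$ of order at most $2d$ are uniformly bounded.

Let $\eta_j\in(0,1]$ be the minimum of $\|q^{A_j}-1\|$ over $q\in\I$ of degree
at most $d$, and let $\hat q_j$ attain it. For neighbors, the two norms on
polynomials of degree at most $d$ are uniformly equivalent, so
$\eta_i\le C\eta_j$. With a constant $M$ to be chosen, put
\[
  \tau_j=\min\big(1,M\eta_j^{1/3}\big),\qquad
  g_j(u)=\tau_j+\frac{1-\tau_j}{\tau_j}\,\mathbf 1\{u\le\tau_j\}.
\]
Each $g_j$ is a nonincreasing probability density on $[0,1]$. Our second
perturbation is
\[
  e^{\rm far}(u,s)=\sum_j\big(g_j(u)-1\big)\,
  \hat q_j^{\,2}(D)\big[(1-w)\vartheta_j\big](s).
\]
By \eqref{eq:localD}, (P1) and the product rule,
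\[
  \big|\hat q_j^{\,2}(D)[(1-w)\vartheta_j]-(1-w)\vartheta_j\big|
  \le C\eta_j\,(1-w+1/m)\quad\text{on }\supp\vartheta_j .
\]
Since $\int|g_j-1|\le2$, this verifies the summability required of a
perturbation.

Let $\tau(s)=\min\{\tau_j:s\in\supp\vartheta_j\}$. If $\tau_j=1$, then
$g_j=1$. Otherwise $|g_j-1|\le1/\tau_j$ and $\eta_j=\tau_j^3/M^3$. As the
$\tau_j$ of neighbors are comparable, a sufficiently large constant $M$ gives
\begin{equation}
\label{eq:far}
  \Big|e^{\rm far}-(1-w)\sum_j\vartheta_j\,(g_j-1)\Big|
  \le(1-w)\tau^2+\frac1m\qquad\text{for all }u,s.
\end{equation}

\subsubsection*{Step 4: Positivity}

Consider the mixture of probability densities
\[
  f^*(u,s)=\sum_lw_l\,f_m(u\mid z_l)+(1-w)\sum_j\vartheta_j\,g_j(u).
\]
It satisfies $f^*\ge(1-w)\tau$. By \eqref{eq:near} and \eqref{eq:far},
\[
  |1+e^{\rm near}+e^{\rm far}-f^*|\le(1-w)\tau^2+2/m .
\]
Hence $e'=(e^{\rm near}+e^{\rm far})/(1+2/m)$ satisfies $1+e'\ge0$. All of this
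holds for $n\ge n_0(m)$. Choose $m=m_n\to\infty$ so slowly that
$n\ge n_0(m_n)$, and set $e'=0$ for the finitely many $n$ not covered.

Let $\tilde q_1,\dots,\tilde q_t$ generate $\I$. For each $n$, choose a nonzero
$\psi\ge0$ in $C_c^\infty(\PD)$ so small that
$e''=(1-2u)\sum_a\tilde q_a^{\,2}(D)\psi$ satisfies $|e''|\le1/2$. Put
\[
  e_n=(1-1/n)\,e'+e''/n .
\]
Then $1+e_n\ge1/(2n)$. The term $e''$ contributes a strictly positive amount to
\eqref{eq:sign} when $\Sigma\notin\Mb$ and $0<u<1$, which proves (a). For large
$n$ we also have, uniformly in $s$,
\begin{equation}
\label{eq:tv}
  \int_0^1|1+e_n-f^*|\,du\le(1-w)\tau^2+O(1/m_n+1/n).
\end{equation}

\subsubsection*{Step 5: Limits}

A regular point $\Sigma_0$ lies in $C_{m_n}$ for large $n$, and under
$\Sigma_0$ the coordinate $y$ of $S$ is bounded in probability. By (P2) and
\eqref{eq:tv}, the conditional law of $U_n$ is within $o_P(1)$ in total
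variation of a mixture of densities $f_{m_n}(\cdot\mid z)$ with
$\|z\|=\|\Pi y\|+o(1)$. Since $\pi$ is uniformly continuous and $\rho\to1$,
this proves (b).

Now suppose $d_\C(\Sigma_n)/\eps\to\infty$. At the center $\Sigma_n$, the
coordinates of $S$ and of all $A_j$ with $S\in\supp\vartheta_j$ are bounded in
probability. By \eqref{eq:triangle}, both $d_\C(S)/\eps$ and the least of these
$d_\C(A_j)/\eps$ tend to infinity in probability. Lemma~\ref{lem:chow} shows
that the largest $\tau_j$ occurring in $f^*(\cdot,S)$ tends to zero. Property
(P3) shows that the least $\|z_l\|$ occurring there tends to infinity. Every
component of $f^*$ thus concentrates at zero, and \eqref{eq:tv} gives (c).
\qed

\subsection{Proof of Proposition~\ref{prop:pure}}

We add fast oscillations that drive the conditional variance to zero. The
scheme is borrowed from convex integration; compare \cite{DLS}.

Take a nonzero $q\in\I$, of degree $t\ge1$. The leading part $\mathcal L$ of
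$q^2(D)$ is a nonzero homogeneous operator of order $2t$ with constant
coefficients. Choose a nonzero smooth $\psi\ge0$ supported inside the unit cube
of $\Sym$, with $|\mathcal L\psi|\le1/4$. Then $\int\mathcal L\psi=0$, and
$c=\int(\mathcal L\psi)^2>0$ by the Fourier transform. Exhaust $\PD$ by
increasing finite unions $Q_0,Q_1,\dots$ of closed dyadic cubes. Inner products
and norms of functions refer to $L^2(P)$, where $P$ is the law of $S$ under
$\Sigma=I$.

Start from $f_0=1+e$. Given a conditional density $f_\nu$, let $m_\nu(s)$ and
$V_\nu(s)$ be its mean and variance. Divide $Q_\nu$ into dyadic cubes of side
$\ell$. On the cube with lowest corner $s'$, put
\begin{align*}
  a(s)&=\ell^{2t}q^2(D)\Big[\psi\Big(\frac{s-s'}{\ell}\Big)\Big]
   =(\mathcal L\psi)\Big(\frac{s-s'}{\ell}\Big)+O(\ell),\\
  f_{\nu+1}(u,s)&=f_\nu(u,s)+a(s)\,\big(m_\nu(s')-u\big)f_\nu(u,s').
\end{align*}
Outside $Q_\nu$, let $f_{\nu+1}=f_\nu$. Each added term is a basic
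perturbation. On $Q_\nu$, the function $f_\nu$ is bounded away from zero and is
continuous in $s$ uniformly in $u$. So $f_{\nu+1}\ge f_\nu/2$ for small $\ell$,
and $f_{\nu+1}$ is again a conditional density. Its mean differs from $m_\nu$
by $\Delta_\nu(s)=-a(s)V_\nu(s')$.

As $\ell\to0$, we have $a\to0$ and $a^2\to c$ weak-$*$ on $Q_\nu$. The
densities $p_K$, $K\in\PD$, and their gradients are uniformly bounded on
$Q_\nu$, so they form a relatively compact subset of $L^1(Q_\nu)$. Let
$U^{(\nu)}$ have conditional density $f_\nu(\cdot,S)$. We can therefore choose
$\ell$ such that
\begin{gather*}
  \|\Delta_\nu\|^2\ge\frac c2\int_{Q_\nu}V_\nu^2\,dP,\qquad
  |\langle\Delta_\nu,m_j\rangle|\le2^{-\nu}\quad(j\le\nu),\\
  \sup_{\Sigma\in\PD}\big|\E_\Sigma(U^{(\nu+1)}-m_0)^2-\E_\Sigma(U^{(\nu)}-m_0)^2\big|
  \le2^{-\nu-1}/n .
\end{gather*}
Since $0\le m_\nu\le1$ and
$\|m_{\nu+1}\|^2\ge\|m_\nu\|^2+\|\Delta_\nu\|^2-2^{1-\nu}$, the series
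$\sum_\nu\|\Delta_\nu\|^2$ converges. For $\nu'>\nu$ we also have
\[
  \|m_{\nu'}-m_\nu\|^2\le\sum_{j\ge\nu}\big(\|\Delta_j\|^2+2^{2-j}\big).
\]
Thus $m_\nu$ converges in $L^2(P)$ to a Borel function $U^*$, and $V_\nu\to0$
in $P$-probability. By absolute continuity and boundedness,
$\E_\Sigma(U^{(\nu)}-U^*(S))^2\to0$ for every $\Sigma$.

By \eqref{eq:sign}, each $U^{(\nu)}$ is uniform under $\Mb$, and
$\PP_\Sigma(U^{(\nu)}\le u)$ is nondecreasing in $\nu$ for every $\Sigma$. All
three assertions now follow by passing to the limit. \qed

\section{Proof for Section~\ref{sec:singular}: approximation of limiting tests}
\label{app:density}

We prove Lemma~\ref{lem:density}. Put $f=\varphi-\alpha$, and for $0<\rho<1$
let
\[
  P_\rho f(y)=\E f\big(\rho y+\sqrt{1-\rho^2}Z\big).
\]
This function is continuous with values in $[-\alpha,1-\alpha]$.

\subsubsection*{Step 1: Measures that annihilate $\mathcal E$}

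Let $\mu$ be a finite signed measure on $\Sym$ that annihilates $\mathcal E$.
We claim that $\int P_\rho f\,d\mu=0$.

Fix $a>0$, put $b=1+a$, and define
\[
  (\mathcal GF)(y)=e^{-a\|y\|^2/2}\,\E F\big(by+\mathrm i\sqrt b\,Z\big).
\]
For a polynomial $F$, Gaussian integration by parts gives
$\mathcal G(h_jF)=\delta_j\mathcal GF$. Hence
$\mathcal GQ=Q(\delta)e^{-a\|y\|^2/2}$ for every polynomial $Q$. If $Q\in\J$,
cutting off the Gaussian shows that $\mathcal GQ$ is a uniform limit of
elements of $\mathcal E$. So $\int\mathcal GQ\,d\mu=0$ for all $Q\in\J$.

Now take $F=\beta-\alpha$. It is the convolution of $f$ with the standard
Gaussian density, so it is entire and satisfies $|F(h)|\le e^{\|\im h\|^2/2}$.
For complex $\rho$, the Cauchy--Schwarz inequality gives
\[
  \big\|\im\big(\rho(by+\mathrm i\sqrt b\,Z)\big)\big\|^2
  \le\kappa(\rho)\big(a\|y\|^2+\|Z\|^2\big),\qquad
  \kappa(\rho)=\frac{b^2}{a}(\im\rho)^2+b(\re\rho)^2 .
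\]
By dominated convergence,
\[
  H(\rho)=\int\mathcal G\big[F(\rho\,\cdot)\big]\,d\mu
\]
is holomorphic on the ellipse $\{\kappa<1\}$. Its Taylor coefficients at zero
are the numbers $\int\mathcal GF_t\,d\mu$, where $F_t$ is the homogeneous part
of $F$ of degree $t$. They vanish because $F_t\in\J$. Thus $H=0$ on the
ellipse.

For real $\rho$ with $b\rho^2<1$, a Gaussian integral shows that
\[
  \mathcal G\big[F(\rho\,\cdot)\big](y)
  =e^{-a\|y\|^2/2}\,\E f\big(\rho by+\sqrt{1-b\rho^2}\,Z\big).
\]
As $a\to0$, this converges boundedly and pointwise to $P_\rho f(y)$. The claim
follows.

\subsubsection*{Step 2: Separation}

Let $C_0$ be the space of continuous functions on $\Sym$ that vanish at
infinity. The set $\mathcal O=\{g\in C_0:-\alpha<g<1-\alpha\}$ is an open
convex neighborhood of zero. Suppose that $f$ is not in the weak-$*$ closure of
$\mathcal E\cap\mathcal O$. Then there is $\xi\in L^1(\Sym)$ with
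\[
  \int f\xi\,dy>c:=\sup_{g\in\mathcal E\cap\mathcal O}\int g\xi\,dy .
\]
On $\mathcal E$, integration against $\xi$ is dominated by $c$ times the
Minkowski functional of $\mathcal O$. By the Hahn--Banach and Riesz theorems it
extends to a finite signed measure $\nu$ with $\int g\,d\nu\le c$ for all
$g\in\mathcal O$. By bounded approximation, the same inequality holds for every
continuous $g$ with values in $[-\alpha,1-\alpha]$.

The measure $\mu=\xi\,dy-\nu$ annihilates $\mathcal E$. Step~1 therefore gives
\[
  \int(P_\rho f)\,\xi\,dy=\int P_\rho f\,d\nu\le c .
\]
As $\rho\to1$, we have $P_\rho f\to f$ weak-$*$, so $\int f\xi\,dy\le c$. This
is a contradiction. The weak-$*$ topology is metrizable on bounded subsets of
$L^\infty(\Sym)$, so $f$ is the limit of a sequence in
$\mathcal E\cap\mathcal O$. \qed

\end{document}
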